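# Entry and Exit Motions at Saddle Points in Convex Problems of Lagrange

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Hamiltonian of an autonomous convex problem of Lagrange is strictly concave–convex near a saddle point, optimal arcs approach the rest point along one manifold and leave it along another. We ask how the two motions are related. Consider two continuous vector fields which vanish at the rest point and are locally Lipschitz elsewhere. They are the entry and exit fields of one such problem if and only if the first and the reverse of the second have a common strict Lyapunov function which is convex and $C^1$. For linear fields, this means asymptotic stability under arbitrary switching. For smooth fields, one further matrix condition decides whether the Lagrangian can be smooth with positive definite Hessian. If the fields are differentiable at the rest point and the Lagrangian merely lies between two positive definite quadratic forms nearby, the rates of volume contraction and expansion there differ by a factor of at most $3+2\sqrt2$. This constant is sharp in every dimension. The sharp constant is also found for every order of growth $q>1$.

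## 1. Introduction

Consider a lower semicontinuous convex function $L:R^n\times R^n\to[0,+\infty]$ with $L(0,0)=0$, its Hamiltonian

$$H(x,p)=\sup_v\{p\cdot v-L(x,v)\},\tag{1}$$

and the value functions

$$f_+(a)=\inf_{x(0)=a}\int_0^{\infty}L(x,\dot x)\,dt,\qquad f_-(a)=\inf_{x(0)=a}\int_{-\infty}^0L(x,\dot x)\,dt,\tag{2}$$

where the arcs are locally absolutely continuous. The function $H$ is concave in $x$ and convex in $p$, with a minimax saddle point at the origin. We call $L$ *admissible* if $H$ is finite and strictly concave–convex near the origin. We call $L$ *globally admissible* if this holds everywhere and both $L$ and its conjugate are finite.

These are the hypotheses of Rockafellar (Ref. 1), from which we take the following facts (Proposition 2.1, Corollary 2.2, and Theorems 1.1, 1.2, 4.2 there). An admissible $L$ is finite near the origin. Near $0$, the convex functions $f_\pm$ are $C^1$ and positive except at $0$, and each infimum in (2) is attained by a unique arc. The graphs of $-\nabla f_+$ and $\nabla f_-$ are the manifolds $K_+$ and $K_-$ along which Hamiltonian trajectories enter and leave the saddle point. If $L$ is globally admissible, these statements hold on all of $R^n$.

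The motions on $K_+$ and $K_-$ are treated in parallel in Ref. 1. Our question is what one of them implies about the other. In a growth model, the first is the way an economy approaches its turnpike, and the second is the way it departs to meet a terminal target. Both are governed by the same utility function, so they cannot be expected to be independent. In a smooth nondegenerate problem, their characteristic roots are negatives of each other (see Ref. 2). Under the present hypotheses, however, the Hamiltonian system may have no linearization.

Inverse problems for a single motion go back to Kalman (Ref. 3). Freeman and Kokotović (Ref. 4) obtain cost functions from Lyapunov functions, without requiring joint convexity. With joint convexity, Boldrin and Montrucchio (Ref. 5) and, in continuous time, Sorger (Ref. 6) realize prescribed policies by means of discounting. The work closest to ours in method is that of Mitra and Sorger (Ref. 7). They test a policy and a value function in discrete time by two-point inequalities, and we borrow that idea. Here there is no discounting, the value functions are unknown, and one Lagrangian must produce two motions.

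We now state the results. A *field* is a continuous map $u$ from a neighborhood of $0$ into $R^n$, with $u(0)=0$. We say that $L$ *realizes* a pair of fields $(u_+,u_-)$ *locally* if $L$ is admissible and, for all $a$ near $0$, the arcs attaining $f_+(a)$ and $f_-(a)$ satisfy, respectively,

$$\dot x=u_+(x)\quad(t\ge0),\qquad \dot x=u_-(x)\quad(t\le0).$$

The realization is *global* if $L$ is globally admissible and this holds for all $a$. A *common convex Lyapunov function* for the pair, on an open convex set $W\ni0$, is a convex $C^1$ function $U\ge0$ with $U(0)=0$ and

$$\nabla U(x)\cdot u_+(x)<0<\nabla U(x)\cdot u_-(x)\qquad\text{for all }x\in W\setminus\{0\}.\tag{3}$$

**Theorem 1.1.** Let $u_+$ and $u_-$ be fields which are locally Lipschitz away from $0$.

(a) If they are defined on $R^n$, the pair has a global realization if and only if it has a common convex Lyapunov function on $R^n$.

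(b) The pair has a local realization if and only if it has a common convex Lyapunov function on some neighborhood of $0$.

In both cases, $L$ can be taken finite, $C^1$, strictly convex and superlinear on $R^n\times R^n$, with $f_\pm$ of class $C^\infty$.

**Corollary 1.1.** A pair of linear fields $(A_+x,A_-x)$ has a realization, local or global, if and only if the origin is asymptotically stable for the inclusion $\dot x\in\operatorname{conv}\{A_+x,-A_-x\}$.

Convexity of the Lyapunov function is a real restriction for nonlinear fields (Ref. 8). Smoothness of $L$, on the other hand, costs only a condition at one point.

**Theorem 1.2.** Let $u_\pm$ be fields on $R^n$, of class $C^\infty$ away from $0$, with a common convex Lyapunov function on $R^n$.

(a) The pair is realized globally by a $C^1$ Lagrangian which is $C^\infty$, with positive definite Hessian, away from $(0,0)$.

(b) Suppose that $u_\pm$ are $C^\infty$ on $R^n$, and let $A_\pm=u_\pm'(0)$. The Lagrangian can be taken $C^\infty$ with positive definite Hessian everywhere if and only if some symmetric positive definite matrix $P$ satisfies

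$$PA_++A_-^TP=0,\qquad x\cdot PA_+x<0\quad\text{for all }x\ne0.\tag{4}$$

No relation between $P$ and $U$ is required.

Call a matrix *stable* if its eigenvalues have negative real parts. Condition (4) implies that $A_++sA_-$ is stable for $0\le s<1$, and that $\operatorname{tr}A_-=|\operatorname{tr}A_+|$. By contrast, Theorem 1.1 allows the pair $(-x,rx)$ for every $r>0$. The next theorem shows that the order of growth of $L$, without any smoothness, restores a definite part of the symmetry. For $q>1$, define $s_q\in(0,1)$ by

$$s_q+\frac1{s_q}=2q+\frac2{q-1}.\tag{5}$$

In particular, $1/s_2=3+2\sqrt2$.

**Theorem 1.3.** Let $L$ realize $(u_+,u_-)$ locally, and suppose that the derivatives $A_\pm=u_\pm'(0)$ exist. Assume that, for some $q>1$ and $c,C>0$,

$$c|z|^q\le L(z)\le C|z|^q\qquad\text{for all }z=(x,v)\text{ near }0.\tag{6}$$

Then $A_++sA_-$ and $-A_--sA_+$ are stable for $0\le s<s_q$. Consequently,

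$$s_q\le\frac{\operatorname{tr}A_-}{|\operatorname{tr}A_+|}\le\frac1{s_q}.\tag{7}$$

The constant is sharp in every dimension: if $s_q<r<1/s_q$, the pair $(-x,rx)$ is realized globally by a Lagrangian satisfying (6).

Note that the bound depends on neither $c$ nor $C$.

We close with two examples in the plane. First, let

$$A_+=\begin{pmatrix}-1&3\\0&-1\end{pmatrix},\qquad A_-=-A_+^T.$$

The matrices $A_+$ and $-A_-$ are stable and have the same eigenvalues. But $A_+-A_-$ has the eigenvalue $1$, so no admissible Lagrangian realizes the pair.

Second, let $u(x)=Jx-|x|^2x$, where $J$ is rotation through a right angle. The pair $(u,-u)$ satisfies (3) with $U=|x|^2$. If $L$ is the Lagrangian of Theorem 1.1, then $L(x,v)+L(x,-v)$ realizes the same pair, by Propositions 2.1 and 2.2 below. Thus the optimal arcs of a time-reversible, strictly convex Lagrangian can be spirals of infinite length. Under (4), reversibility would force the characteristic roots to be real.

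The necessity statements in Theorems 1.1 and 1.2 are proved in Section 2. Sufficiency is proved in Section 4, using value functions constructed in Section 3. Theorem 1.3 is proved in Section 5, which depends only on Section 2.

## 2. Optimality and the Coupling of the Two Motions

The letters $\sigma,\tau$ denote signs, identified with $\pm1$. The basic relation between a Lagrangian, a field $u_\sigma$ and a function $\varphi_\sigma$ is

$$L(x,v)+\sigma\nabla\varphi_\sigma(x)\cdot v\ge0\quad\text{for all }v,\qquad\text{with equality at }v=u_\sigma(x).\tag{8}$$

**Proposition 2.1.** If $L$ realizes $(u_+,u_-)$ locally, then, for $x$ near $0$, relation (8) holds with $\varphi_\sigma=f_\sigma$, and $U=f_++f_-$ is a common convex Lyapunov function. If the realization is global, both assertions hold on $R^n$.

**Proof.** Comparison with a straight arc gives

$$f_\sigma(x)\le\int_0^tL(x+\sigma sv,v)\,ds+f_\sigma(x+\sigma tv).$$

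Letting $t\downarrow0$, we obtain the inequality in (8) whenever $(x,v)$ is interior to $\operatorname{dom}L$. The corresponding relation along the minimizing arc is an equality, so equality holds at $v=u_\sigma(x)$. For $x$ small, or for all $x$ in the global case, $(x,u_\sigma(x))$ is an interior point. The convex function of $v$ in (8) therefore has a local, and hence global, minimum there.

It follows that

$$\nabla U(x)\cdot u_+(x)=\nabla f_-(x)\cdot u_+(x)-L(x,u_+(x))\le0.$$

Suppose that equality holds. Then $v=u_+(x)$ attains the supremum in (1) both for $p=-\nabla f_+(x)$ and for $p=\nabla f_-(x)$. Hence $H(x,\cdot)$ is affine between these two points, and strict convexity forces them to coincide. Thus $\nabla U(x)=0$, so $x$ minimizes $U$, and $x=0$. The argument for $u_-$ is symmetric. ∎

**Proposition 2.2.** Let $(u_+,u_-)$ have a common convex Lyapunov function on $R^n$. Let $L\ge0$ be finite, $C^1$, strictly convex and superlinear, with $L(0,0)=0$. Suppose that (8) holds for all $x$ and both signs, where $\varphi_\pm$ are $C^1$ and vanish at $0$. Then $L$ realizes the pair globally, and $f_\pm=\varphi_\pm$.

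**Proof.** Superlinearity makes $H$ and the conjugate of $L$ finite, and the supremum in (1) is attained. Differentiability of $L$ makes $H$ strictly convex in $p$ (Ref. 9, Theorem 26.3). Averaging the maximizers in (1) at two values of $x$ shows that $H$ is strictly concave in $x$. Thus $L$ is globally admissible.

An arc of finite cost on $[0,\infty)$ satisfies $x(t_k)\to0$ for some sequence $t_k\to\infty$. Its cost is therefore

$$\varphi_+(x(0))+\int_0^\infty[L(x,\dot x)+\nabla\varphi_+(x)\cdot\dot x]\,dt.$$

By (8) and strict convexity, the integral is nonnegative and vanishes only if $\dot x=u_+(x)$ almost everywhere.

The Lyapunov function is convex with a unique minimizer, so its sublevel sets are compact. By Peano's theorem and (3), from each $a$ there starts a solution of $\dot x=u_+(x)$ which tends to $0$. Its cost is $\varphi_+(a)$, by (8). The other sign is treated in the same way. ∎

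**Proposition 2.3.** Let $L$ realize $(u_+,u_-)$ locally. If $A_\pm=u_\pm'(0)$ exist and $L$ is $C^2$ near the origin with positive definite Hessian, then (4) holds for some symmetric positive definite $P$.

**Proof.** By (8), we have $-\sigma\nabla f_\sigma(x)=\nabla_vL(x,u_\sigma(x))$. Hence $P_\sigma=\nabla^2f_\sigma(0)$ exists, and it is symmetric and positive semidefinite. Let $L_2$ be the quadratic Taylor term of $L$, and put $\Lambda=\nabla_{vv}^2L(0,0)$. The quadratic form $L_2(x,v)+\sigma P_\sigma x\cdot v$ is nonnegative and vanishes when $v=A_\sigma x$. Therefore

$$L_2(x,v)+\sigma P_\sigma x\cdot v=\tfrac12(v-A_\sigma x)\cdot\Lambda(v-A_\sigma x).\tag{9}$$

Taking $v=A_\sigma x$ shows that $P_\sigma x\ne0$ for $x\neq0$. Thus $P=P_++P_-$ is positive definite. Subtraction of the two identities (9) gives

$$P=\Lambda(A_--A_+),\qquad A_+^T\Lambda A_+=A_-^T\Lambda A_-,\qquad Px\cdot A_+x=-\tfrac12Px\cdot\Lambda^{-1}Px.$$

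The last relation gives the inequality in (4). Since $P=P^T$, the first two give

$$PA_++A_-^TP=(A_--A_+)^T\Lambda A_++A_-^T\Lambda(A_--A_+)=0.\qquad∎$$

## 3. Construction of the Value Functions

In this section, $u_\pm$ are fields on $R^n$, locally Lipschitz away from $0$, with a common convex Lyapunov function $U$ on $R^n$. Put $X_\sigma=-\sigma u_\sigma$, so that $\nabla U\cdot X_\sigma>0$ away from $0$. Let $\Gamma$ be the union of the graphs of $u_+$ and $u_-$. By (3), these graphs meet only at the origin. Points of $\Gamma$ will be written

$$z=(x,u_\sigma(x)),\qquad z'=(y,u_\tau(y)),\qquad\text{with }h=y-x.$$

The *level* of $(z,z')$ is the number $\max\{U(x),U(y)\}$.

Let $\varphi=(\varphi_+,\varphi_-)$ be a pair of $C^\infty$ functions vanishing, with their gradients, at $0$. A differentiable convex $L$ satisfies (8) exactly when its tangent affine function at each $z\in\Gamma$ is

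$$T_z(y,v)=\nabla^2\varphi_\sigma(x)X_\sigma(x)\cdot(y-x)-\sigma\nabla\varphi_\sigma(x)\cdot v.\tag{10}$$

Indeed, $T_z$ is the tangent at $z$ to the function $-\sigma\nabla\varphi_\sigma(y)\cdot v$. Convexity demands that $T_{z'}(z')\ge T_z(z')$. We shall obtain positivity of the smaller quantity

$$Q_\varphi(z,z')=T_{z'}(z')-T_z(z')-|\nabla\varphi_\sigma(x)|\,|h|^2,\tag{11}$$

where

$$T_{z'}(z')-T_z(z')=[\nabla\varphi_\tau(y)-\sigma\tau\nabla\varphi_\sigma(x)]\cdot X_\tau(y)-X_\sigma(x)\cdot\nabla^2\varphi_\sigma(x)h.\tag{12}$$

Since $Q_\varphi$ is superadditive and positively homogeneous in $\varphi$, we can build $\varphi$ as a sum. We shall also use the following identity, for a smooth vector function $Y$:

$$\begin{aligned}&[Y(y)-Y(x)]\cdot X_\sigma(y)-X_\sigma(x)\cdot Y'(x)h\\&\quad=[Y(y)-Y(x)-Y'(x)h]\cdot X_\sigma(x)+[Y(y)-Y(x)]\cdot[X_\sigma(y)-X_\sigma(x)].\end{aligned}\tag{13}$$

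**Proposition 3.1.** Given $0<a<a'<b$, there is a $C^\infty$ pair $\varphi$, with compact support and vanishing on $\{U\le a\}$, such that $Q_\varphi\ge0$ at levels at most $b$, and $Q_\varphi\ge|z-z'|^2$ at levels in $[a',b]$.

**Proof.** Let $\Sigma=\{a\le U\le b\}$. Mollify $U-(a+a')/2$ and add a small positive multiple of $|x|^2$. This gives a $C^\infty$ function $\rho$, with $\nabla^2\rho\ge2cI$ for some $c>0$, such that

$$\rho<0\text{ on }\{U\le a\},\qquad\rho>0\text{ on }\{a'\le U\le b\},\qquad\nabla\rho\cdot X_\pm>0\text{ on }\Sigma.$$

Choose smooth functions $\alpha_\sigma$ with compact support such that

$$|\alpha_\sigma\nabla\rho\cdot X_\sigma-1|<1/10\quad\text{on }\Sigma.$$

The purpose of these weights is to give the two motions nearly equal running costs, however different their speeds may be.

For $m\ge1$, put $\kappa=e^{-m/\rho}$ where $\rho>0$, and $\kappa=0$ elsewhere. Define $\varphi_\sigma=\alpha_\sigma\rho^2\kappa^2/(2m)$. Then

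$$\nabla\varphi_\sigma=\kappa^2N_\sigma,\qquad N_\sigma=\alpha_\sigma\nabla\rho+\frac1{2m}\nabla(\alpha_\sigma\rho^2).$$

The functions $N_\sigma$ are bounded in $C^2$, uniformly in $m$. For large $m$,

$$0.9\le N_\sigma\cdot X_\sigma\le1.1,\qquad N_\sigma\cdot X_{-\sigma}\ge0\qquad\text{on }\Sigma.\tag{14}$$

Take $(z,z')$ of level at most $b$. Put $k=\kappa(x)$ and $\Delta=\kappa(y)-\kappa(x)$. Let $\iota=0$ if $\sigma=\tau$, and $\iota=1$ otherwise. We claim that, for $m$ large independently of $(z,z')$,

$$Q_\varphi(z,z')\ge0.4\,\Delta^2+k^2(|h|^2+\iota/2).\tag{15}$$

If $k=0$, then $Q_\varphi=\kappa(y)^2N_\tau(y)\cdot X_\tau(y)$, and (15) follows from (14).

Suppose that $k>0$, so that $x\in\Sigma$. Put $e=N_\sigma(x)\cdot X_\sigma(x)$. Put $e'=N_\tau(y)\cdot X_\tau(y)$ if $y\in\Sigma$. Otherwise $\kappa(y)=0$, and we put $e'=1$. With $\gamma=\Delta-\nabla\kappa(x)\cdot h$, expression (12) equals

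$$e'\Delta^2+2k\Delta(e'-e)+2ke\gamma+k^2E,$$

where

$$E=e'-\sigma\tau N_\sigma(x)\cdot X_\tau(y)-X_\sigma(x)\cdot N_\sigma'(x)h.$$

It is therefore at least

$$0.4\,\Delta^2+2ke\gamma+k^2[E-2(e'-e)^2].\tag{16}$$

We check that, with constants $C$ independent of $m$,

$$E-2(e'-e)^2\ge\iota/2-C|h|^2.\tag{17}$$

There are three cases.

(i) If $y\notin\Sigma$, then $U(y)<a$ and $\rho(x)>0$. Hence $|h|$ is bounded away from zero, while the left side of (17) is bounded.

(ii) If $y\in\Sigma$ and $\sigma=\tau$, we use the Lipschitz continuity of $X_\sigma$ on $\Sigma$. It gives $|e'-e|\le C|h|$ and, by (13) with $Y=N_\sigma$, also $|E|\le C|h|^2$.

(iii) If $y\in\Sigma$ and $\sigma\ne\tau$, then (14) gives $E\ge0.9-C|h|$ and $2(e'-e)^2\le0.08$. This implies (17), with a larger $C$.

Now let $\bar\rho$ be the maximum of $\rho$ on $\{U\le b\}$. The function $e^{-m/t}$, extended by zero to $t\le0$, is convex and nondecreasing on $(-\infty,m/2]$. Hence, for $m\ge2\bar\rho$,

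$$\gamma\ge\frac{mk}{\rho(x)^2}\,[\rho(y)-\rho(x)-\nabla\rho(x)\cdot h]\ge\frac{mc}{\bar\rho^2}\,k|h|^2.$$

Also, $|\nabla\varphi_\sigma(x)|\le Ck^2$. For large $m$, the term $2ke\gamma$ in (16) thus absorbs the errors in (11) and (17), and (15) follows.

Fix such an $m$. At levels in $[a',b]$, we have $\max\{\kappa(x),\kappa(y)\}\ge\kappa_0$ for some $\kappa_0>0$. Either $|\Delta|\ge\kappa_0/2$, or both $\kappa(x)$ and $\kappa(y)$ are at least $\kappa_0/2$. In the second case $x,y\in\Sigma$, so that $|z-z'|^2\le C(|h|^2+\iota)$. In both cases, (15) bounds $Q_\varphi$ below by a fixed positive multiple of $|z-z'|^2$. It remains to multiply $\varphi$ by a constant. ∎

We say that we are in the *regular case* if $u_\pm$ are $C^\infty$ on $R^n$ and (4) holds.

**Proposition 3.2.** In the regular case, there is a $C^\infty$ function $L^0$ near $(0,0)$, with positive definite Hessian, which satisfies (8) for $(x,v)$ near $(0,0)$ with $\varphi_\pm(x)=\frac14x\cdot Px$.

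**Proof.** Put $\xi=\frac12x-P^{-1}p$ and $\eta=\frac12x+P^{-1}p$, and define

$$H^0(x,p)=P\eta\cdot u_+(\xi)-P\xi\cdot u_-(\eta)-P\eta\cdot A_+\xi.$$

Here $\nabla_p=P^{-1}(\nabla_\eta-\nabla_\xi)$. The equation in (4) gives

$$H^0=0,\qquad\nabla_pH^0=u_\sigma(x)\qquad\text{when }p=-\tfrac12\sigma Px.\tag{18}$$

It also shows that the quadratic Taylor term of $H^0$ is $\eta\cdot PA_+\xi$. By the inequality in (4), this form is negative definite on $\{p=0\}$ and positive definite on $\{x=0\}$. The local Legendre transform $L^0$ of $H^0$ in $p$ is therefore smooth, with positive definite Hessian. Relation (8) follows from (18). ∎

**Proposition 3.3.** There exist a $C^\infty$ pair $\varphi$, vanishing with its gradients at $0$, and a positive, bounded, nondecreasing $C^\infty$ function $\nu$ on $(0,\infty)$, such that

$$Q_\varphi(z,z')\ge2\nu(\max\{|z|,|z'|\})\,|z-z'|^2\qquad\text{for all distinct }z,z'\in\Gamma.\tag{19}$$

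In the regular case, one can take $\nu$ constant and $\varphi_\pm=\frac14x\cdot Px$ near $0$.

**Proof.** We first treat levels up to some $b_0>0$. In general, take $b_0=1$ and $\varphi^0=\sum_{j\ge1}\epsilon_j\psi^j$. Here $\psi^j$ is given by Proposition 3.1 for the triple $(2^{-j-1},2^{-j},1)$, and the $\epsilon_j>0$ are small enough for convergence in $C^\infty$. For each $a>0$, the quotient $Q_{\varphi^0}/|z-z'|^2$ has a positive lower bound at levels in $[a,b_0]$.

In the regular case, take instead $\varphi^0_\pm=\frac14x\cdot Px$. Near the origin, $T_z$ is tangent to the strongly convex function $L^0$, and $\nabla\varphi^0_\sigma$ is small. Hence, if $b_0$ is small, the quotient has one positive lower bound at all levels up to $b_0$.

Next, every smooth pair satisfies $Q_\varphi\ge-C|z-z'|^2$ when the level ranges over a compact subinterval of $(0,\infty)$. For $\sigma=\tau$, this follows from (13) with $Y=\nabla\varphi_\sigma$. For $\sigma\ne\tau$, it holds because $|z-z'|$ is bounded away from zero.

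Put $b_j=2^jb_0$. Given $\varphi^j$, obtain $\varphi^{j+1}$ by adding a large multiple of the pair given by Proposition 3.1 for $(b_j/2,b_j,b_{j+1})$. This does not decrease $Q$ at levels up to $b_j$, and it achieves $Q\ge|z-z'|^2$ at levels in $[b_j,b_{j+1}]$. The sequence $\varphi^j$ is eventually constant on each bounded set. Let $\varphi$ be its limit.

If $\max\{|z|,|z'|\}\ge r>0$, the level is bounded away from zero. The infimum of $Q_\varphi/|z-z'|^2$ over such pairs is thus a positive nondecreasing function of $r$, bounded away from zero in the regular case. Take for $2\nu$ a minorant with the stated properties. ∎

## 4. Construction of the Lagrangian

We keep the assumptions of Section 3 and fix $\varphi$ and $\nu$ as in Proposition 3.3. What remains is a problem of convex interpolation with prescribed tangents, of the kind studied in Refs. 10–11. We solve it by taking an upper envelope and smoothing.

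We need the following theorem of Greene and Wu (Ref. 12). Let $F$ be a function on an open set $O$ in Euclidean space. Suppose that each point has a neighborhood on which $F-\epsilon|\cdot|^2$ is convex for some $\epsilon>0$. Then, for every positive continuous function $\beta$ on $O$, there is a $g\in C^\infty(O)$ with positive definite Hessian and $|g-F|<\beta$.

Write $\zeta=(y,v)$ for a general point of $R^{2n}$, and let $d(\zeta)$ be its distance from $\Gamma$. Define

$$\omega(\zeta)=\int_0^{|\zeta|}\!\!\int_0^s\nu(t)\,dt\,ds.$$

This function is $C^1$, strictly convex and superlinear. Away from $0$ it is smooth, with $0<\nabla^2\omega(\zeta)\le\nu(|\zeta|)I$.

**Proposition 4.1.** There is a $C^1$ function $L$ on $R^{2n}$, of class $C^\infty$ off $\Gamma$, such that $L-\omega$ is convex and $L$ has tangent $T_z$ at every $z\in\Gamma$.

**Proof.** For $z\in\Gamma$, let

$$S_z(\zeta)=T_z(\zeta)+2[\omega(\zeta)-\omega(z)-\nabla\omega(z)\cdot(\zeta-z)],$$

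and put $L_1=\sup_zS_z$. Each $S_z-2\omega$ is affine and depends continuously on $z$. By (19), for distinct $z,z'\in\Gamma$,

$$S_z(z')\le S_{z'}(z')-|\nabla\varphi_\sigma(x)|\,|y-x|^2-\nu(\max\{|z|,|z'|\})\,|z-z'|^2.\tag{20}$$

Let $\zeta=(y,v)$ range over a bounded set, and take $z'=(y,u_+(y))$. By (10),

$$S_z(\zeta)-S_z(z')\le C(1+|\nabla\varphi_\sigma(x)|+|z|).$$

As $z\to\infty$ in $\Gamma$, we also have $|x|\to\infty$. Hence (20) shows that $S_z(\zeta)\to-\infty$ uniformly.

Thus $L_1$ is locally a maximum over a compact part of $\Gamma$, and $L_1-2\omega$ is finite and convex. At $\zeta=z'\in\Gamma$, the only maximizer is $z=z'$, by (20). It follows that $L_1$ is differentiable at $z'$, with tangent $T_{z'}$.

Apply the theorem of Greene and Wu to $F=L_1-\omega$ on the complement of $\Gamma$, with $\beta=\min\{1,d^3\}$. Extend the resulting function by setting $g=F$ on $\Gamma$. Then $g$ is differentiable everywhere and has the same tangents as $F$ on $\Gamma$. For $z\in\Gamma$,

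$$g(z+\zeta)+g(z-\zeta)-2g(z)\ge-2|\zeta|^3.$$

Along any line, $g$ therefore has a nonnegative lower symmetric second derivative at every point. By Schwarz's criterion, $g$ is convex, and hence $C^1$. Take $L=g+\omega$. ∎

**Proof of Theorem 1.1.** Necessity is contained in Proposition 2.1.

For sufficiency in (a), take $L$ from Proposition 4.1. It is strictly convex and superlinear, and it satisfies (8). Since $T_0=0$, we have $L\ge0=L(0,0)$. Proposition 2.2 now applies.

For (b), we reduce to (a). Let $U$ be a common convex Lyapunov function on a neighborhood of the ball $|x|\le r$. Put $g=\lambda(|x|^2-r^2/2)$, with $\lambda$ so large that $g<U-1$ near $0$ and $g>U+1$ near the sphere $|x|=r$. Choose a smooth convex function $\vartheta$ with $\vartheta(t)=|t|$ for $|t|\ge1$. Define

$$\tilde U=\tfrac12[U+g+\vartheta(U-g)]$$

in the ball, and $\tilde U=g$ outside it. Then $\tilde U$ is convex, $C^1$, and equal to $U$ near $0$. In particular, $\nabla\tilde U(x)\cdot x>0$ for $x\ne0$.

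Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$, and supported in an open ball on which $\tilde U=U$. The fields $\chi u_\sigma-\sigma(1-\chi)x$ have $\tilde U$ as a common convex Lyapunov function on $R^n$, so (a) realizes them globally. The minimizing arcs through small $a$ stay where $\chi=1$. Hence the original pair is realized locally. ∎

**Proof of Corollary 1.1.** Condition (3) gives asymptotic stability of the inclusion. Conversely, Molchanov and Pyatnitskiy (Ref. 13) showed that an asymptotically stable inclusion of this kind has a positive definite Lyapunov function $\sum_i(l_i\cdot x)^{2k}$, whose derivative along each of the linear fields is negative definite. This function is convex, so Theorem 1.1 applies. ∎

**Proof of Theorem 1.2.** The necessity of (4) is Proposition 2.3. For the constructions, put $\Omega=R^{2n}\setminus\{0\}$ in (a). In (b), put $\Omega=R^{2n}$ and use the regular case of Proposition 3.3, so that $\omega$ is quadratic. We modify the function $L$ of Proposition 4.1 near $\Gamma\cap\Omega$.

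*Step 1.* Uniformly for $z'$ in a compact subset of $\Gamma\cap\Omega$ and $\zeta$ near $z'$, we have

$$0\le L(\zeta)-T_{z'}(\zeta)\le C|\zeta-z'|^2,\qquad|\nabla L(\zeta)-\nabla L(z')|\le C|\zeta-z'|.\tag{21}$$

To see this, note that the gradient of the affine function $S_z-2\omega$ is continuous in $z\in\Gamma$ and locally Lipschitz on $\Gamma\cap\Omega$. Near the origin in case (b), this holds because $\nabla T_z=\nabla L^0(z)$. For bounded $z$, the affine function $S_z-S_{z'}$ thus has gradient of size at most $C|z-z'|$. By (20), its value at $z'$ is at most $-c|z-z'|^2$, with $c>0$. Hence

$$S_z(\zeta)-S_{z'}(\zeta)\le C|\zeta-z'|^2.$$

Taking the maximum over $z$ and using $|L-L_1|\le d^3$, we get the first estimate in (21). The second follows by convexity, on applying the first in the ball of radius $2|\zeta-z'|$ about $z'$.

*Step 2.* There is a $G\in C^\infty(\Omega)$ having tangent $T_z$ and positive definite Hessian at each $z\in\Gamma\cap\Omega$.

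Near a nonzero point $z$ of the graph of $u_\sigma$, consider

$$-\sigma\nabla\varphi_\sigma(y)\cdot v+\lambda|v-u_\sigma(y)|^2.$$

This function has the required tangents. By (19) and Taylor's formula, the Hessian of the first term is positive definite on the tangent space of the graph at $z$. The Hessian of $|v-u_\sigma(y)|^2$ at $z$ is positive semidefinite, with that space as its kernel. The full Hessian is therefore positive definite for large $\lambda$.

Near the origin in case (b), use $L^0$. Off $\Gamma$, use the zero function. Combine these functions by a partition of unity. Their values and gradients agree on $\Gamma$, so the resulting Hessian there is a convex combination of their Hessians.

*Step 3.* We join $G$ to $L$ by a standard logarithmic cutoff. Let $\delta$ be a regularized distance from $\Gamma$: it is smooth off $\Gamma$ and comparable to $d$, with $|\nabla\delta|\le C$ and $|\nabla^2\delta|\le C/d$ (Ref. 14, Chapter VI, Theorem 2). Take a smooth $\chi:R\to[0,1]$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$.

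For $0<\epsilon\le1$, the function $\chi(\epsilon\log\delta)$, extended by $1$ on $\Gamma$, equals $1$ near $\Gamma$ and vanishes where $\delta\ge e^{-1/\epsilon}$. Its first and second derivatives are bounded by $C\epsilon/d$ and $C\epsilon/d^2$, respectively.

Let $(\beta_i)_{i\ge1}$ be a locally finite smooth partition of unity on $\Omega$ with compact supports, and put $\theta_i=\beta_i\,\chi(\epsilon_i\log\delta)$. There are positive constants $c_i,C_i$ such that, for all small $\epsilon_i$,

$$\nabla^2G\ge c_iI,\qquad\nabla^2\omega\ge c_iI,\qquad|G-L|\le C_id^2,\qquad|\nabla(G-L)|\le C_id$$

on the support of $\theta_i$. The last two estimates come from (21). Consequently, off $\Gamma$,

$$\nabla^2[\theta_i(G-L)]=\theta_i\nabla^2(G-L)+E_i,$$

where $E_i\to0$ uniformly as $\epsilon_i\to0$. Choose $\epsilon_i$ so that $|E_i|\le2^{-i-1}c_i$ and $|\theta_i(G-L)|\le2^{-i}$. In case (a), require also that $|\theta_i(G-L)|\le2^{-i}|\zeta|^2$.

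Put $\theta=\sum_i\theta_i$ and $\tilde L=L+\theta(G-L)$. Near $\Gamma\cap\Omega$, we have $\tilde L=G$. Off $\Gamma$,

$$\nabla^2\tilde L=(1-\theta)\nabla^2L+\theta\nabla^2G+\sum_iE_i.$$

At a point belonging to some of the supports of the $\theta_i$, this is at least $\frac12cI$, where $c$ is the largest of the corresponding $c_i$. At any other point it equals $\nabla^2L\ge\nabla^2\omega$. Thus $\tilde L$ is smooth on $\Omega$, with positive definite Hessian.

In case (a), $\tilde L$ is also differentiable at $0$, with tangent $T_0$. On each line it is differentiable, with positive second derivative except possibly at one point. It is therefore strictly convex and $C^1$. In both cases, $\tilde L$ is superlinear and has the tangents (10), so Proposition 2.2 applies. ∎

## 5. Comparison of the Rates

We first show that, under (6), the Lagrangian can be replaced by a power of a norm.

**Proposition 5.1.** Under the hypotheses of Theorem 1.3, there exist a norm $\|\cdot\|$ on $R^{2n}$ and finite convex functions $F_\pm\ge0$ on $R^n$ such that, for almost every $x$,

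$$\|(x,v)\|^q+\sigma\nabla F_\sigma(x)\cdot v\ge0\quad\text{for all }v,\qquad\text{with equality at }v=A_\sigma x.\tag{22}$$

**Proof.** Straight arcs of unit duration show that $0\le f_\sigma(x)\le C'|x|^q$ near $0$. For real $\epsilon\ne0$, let

$$L^\epsilon(z)=|\epsilon|^{-q}L(\epsilon z),\qquad f_\sigma^\epsilon(x)=|\epsilon|^{-q}f_\sigma(\epsilon x).$$

On each ball, these convex functions are uniformly bounded for small $\epsilon$, and hence equi-Lipschitzian (Ref. 9, Theorem 10.6).

By Proposition 2.1, the expression $L^\epsilon(x,v)+\sigma\nabla f_\sigma^\epsilon(x)\cdot v$ is nonnegative and vanishes at $v=u_\sigma(\epsilon x)/\epsilon$. Its value at $v=A_\sigma x$ therefore tends to zero as $\epsilon\to0$, uniformly for bounded $x$.

Set $\epsilon=\pm e^{-t}$, and average $L^\epsilon$ and $f_\sigma^\epsilon$ over both signs and over $t\in[k,2k]$. Along a subsequence $k\to\infty$, the averages converge locally uniformly to finite convex functions $\bar L$ and $F_\sigma$ (Ref. 9, Theorem 10.9).

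The function $\bar L$ is even and satisfies (6) everywhere. It is homogeneous of degree $q$, because a fixed shift of $t$ changes the averages by $O(1/k)$. Hence $\bar L$ is the $q$th power of a norm. The gradients of the averages of $f_\sigma^\epsilon$ converge wherever $F_\sigma$ is differentiable (Ref. 9, Theorem 24.5), and (22) follows. ∎

**Proof of Theorem 1.3.** Fix $x\ne0$ at which (22) holds for both signs. Put

$$z_\sigma=(x,A_\sigma x),\qquad m_\sigma=\|z_\sigma\|,\qquad p_\sigma=-\sigma\nabla F_\sigma(x).$$

By (22), $p_\sigma$ is a subgradient of $\|(x,\cdot)\|^q$ at $A_\sigma x$, and $p_\sigma\cdot A_\sigma x=m_\sigma^q$. It extends to a subgradient $(w_\sigma,p_\sigma)$ of $\|\cdot\|^q$ at $z_\sigma$ (Ref. 9, Theorem 23.9).

Such a subgradient has dual norm $qm_\sigma^{q-1}$ and takes the value $qm_\sigma^q$ at $z_\sigma$. Thus $w_\sigma\cdot x=(q-1)m_\sigma^q$, and evaluation at $z_{-\sigma}$ gives

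$$|(q-1)m_\sigma^q+p_\sigma\cdot A_{-\sigma}x|\le qm_\sigma^{q-1}m_{-\sigma}.$$

We have therefore obtained

$$\begin{aligned}\nabla F_+\cdot A_+x&=-m_+^q,&\qquad\nabla F_+\cdot A_-x&\le(q-1)m_+^q+qm_+^{q-1}m_-,\\ \nabla F_-\cdot A_-x&=m_-^q,&\nabla F_-\cdot A_+x&\le-(q-1)m_-^q+qm_-^{q-1}m_+.\end{aligned}\tag{23}$$

Equation (5) says that $s_q$ is the smaller root of

$$(1-(q-1)s)(q-1-s)=q^2s.$$

This root lies between $0$ and $\min\{q-1,1/(q-1)\}$. We can thus define

$$t_0=\frac q{q-1-s_q}=\frac{1-(q-1)s_q}{qs_q},\qquad\alpha=\frac{t_0^{q-2}}{s_q},\qquad V=\alpha F_++F_-.$$

Since $1<t_0<1/s_q$, we have $\alpha>1$. With $t=m_-/m_+$, relations (23) give

$$\begin{aligned}m_+^{-q}\,\nabla V\cdot(A_++s_qA_-)x&\le\alpha[-1+(q-1)s_q+qs_qt]-(q-1-s_q)t^q+qt^{q-1}\\&=-\frac q{t_0}(t-t_0)(t^{q-1}-t_0^{q-1})\le0.\end{aligned}\tag{24}$$

On the other hand, (22) gives $\nabla F_-\cdot A_+x\le m_+^q$, so that

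$$\nabla V\cdot A_+x\le-(\alpha-1)m_+^q.\tag{25}$$

Let $0\le s<s_q$ and $M=A_++sA_-$. A convex combination of (24) and (25) yields $\nabla V(x)\cdot Mx\le-c'|x|^q$ almost everywhere, with $c'>0$. The function $V$ is nonnegative and locally Lipschitz. By Fubini's theorem, we may integrate along the linear flow from almost every $x$, obtaining

$$c'\int_0^\infty|e^{tM}x|^q\,dt\le V(x).$$

Such points $x$ span $R^n$, so $M$ is stable. The Lagrangian $L(x,-v)$ realizes $(-u_-,-u_+)$, and hence $-A_--sA_+$ is stable too. Taking traces and letting $s\uparrow s_q$ proves (7).

It remains to prove sharpness. Let $s_q<r<1/s_q$, and first take $n=1$. For $k>0$, consider the points $z_+=(1,-1)$ and $z_-=(k,kr)$, and the linear functions

$$l_+(x,v)=\frac{(q-1)x-v}q,\qquad l_-(x,v)=\frac{(q-1)x+v/r}{kq}.$$

Then $l_\sigma(z_\sigma)=1$, while

$$l_+(z_-)=\frac{k(q-1-r)}q,\qquad l_-(z_+)=\frac{q-1-1/r}{kq}.$$

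The product of the last two numbers is

$$q^{-2}[(q-1)^2+1-(q-1)(r+1/r)].$$

It is at most $(q-2)^2/q^2<1$, and by (5) it exceeds $-1$. We can therefore choose $k$ so that both numbers have modulus less than $1$.

The four points $\pm z_+,\pm z_-$ then lie in the relative interiors of the four sides of the parallelogram $\{|l_+|\le1,\ |l_-|\le1\}$. Join consecutive points by the parabolic arcs tangent to the sides at those points. The resulting symmetric curve bounds the unit ball of a strictly convex norm $\|\cdot\|$, which is $C^1$ away from $0$ and has derivative $l_\sigma$ at $z_\sigma$.

The function $L=\|\cdot\|^q$ is $C^1$, strictly convex and superlinear, and it satisfies (6). At $z_\pm$, we have $v\,\partial_vL=1=L$. By homogeneity and symmetry, $v\,\partial_vL=L$ along the graphs of $u_+(x)=-x$ and $u_-(x)=rx$. Thus (8) holds with

$$\varphi_\sigma(x)=-\sigma\int_0^x\partial_vL(y,u_\sigma(y))\,dy.$$

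By Proposition 2.2, $L$ realizes $(-x,rx)$ globally. In dimension $n$, the same proposition applies to $\sum_iL(x_i,v_i)$ and $\sum_i\varphi_\sigma(x_i)$. ∎
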